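# Disturbance Decoupling Over Networks: A Two-Thirds Law for the Number of Feedback Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-set feedback laws of Lebon and Altafini protect target nodes from disturbance nodes by reproducing the weights of all edges in a cut. They therefore contain at least $\lambda$ coefficients, where $\lambda$ is the size of a minimum edge cut. We determine how far this number can be lowered on directed or undirected networks of scalar nodes in which the edge weights, and a self-loop at every node, are free parameters. For almost all weights, every linear time-invariant feedback that decouples exactly has at least $(\lambda/2)^{2/3}$ nonzero coefficients, whatever its order and whichever nodes it measures and actuates. On an explicit family of networks, a static output feedback with fewer than $3(\lambda/2)^{2/3}$ gains suffices for all weights. In this model, the largest possible saving is a factor $\Theta(\sqrt n)$ on $n$ nodes, and at most a factor $4$ on planar networks.

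## I. Introduction

The Disturbance Decoupling Problem (DDP) asks for a feedback under which given disturbances have no effect on given targets. Its classical solution uses invariant subspaces [1], [2]. For networks, Lebon and Altafini [3] replace subspaces by sets of nodes. They place inputs and outputs on cuts and obtain feedback laws that cancel the edges crossing these cuts.

The conditions of [3] are sufficient but not necessary, which raises the question of what is lost. We answer it for the size of the feedback law. Canceling an edge takes a coefficient tuned to the weight of that edge. A node-set law thus needs at least $\lambda$ tuned coefficients, where $\lambda$ is the least number of edges separating the disturbances from the targets. This holds even when the law has few inputs.

We assume that every node has a self-loop with its own free weight. Different nodes then have different dynamics, and there is no apparent reason for different paths to cancel each other. Nevertheless, edge cancellation can be beaten by a polynomial factor. One gain per node gives a whole layer the same dynamics, after which one gain per disturbance–target pair cancels all paths together. On suitable networks this takes $O(\lambda^{2/3})$ gains.

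Our main result is that no network in this class allows a larger saving. For almost all weights, at least $(\lambda/2)^{2/3}$ coefficients are needed, even by a dynamic controller that measures and actuates every node. The bound also applies to the number of tuning parameters of any locally Lipschitz family of controllers. Two companion bounds give the correct order for dense and for sparse networks.

*Literature review.* Invariant node sets originate in [4] and are developed in [3]. Later work applies them to power networks [5] and solves the minimal-node output feedback problem in polynomial time [6]. The objective in [3], [5], [6] is the number of nodes. Generic solvability of the DDP for structured systems is surveyed in [7], and optimization over decoupling controllers is studied in [8], [9]. Sparsest feedback patterns have been studied for pole placement [10]. We know of no earlier lower bound on the size of general decoupling controllers in terms of $\lambda$.

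The closest mathematical work is by Lehalleur and Rimányi [11], who compute the codimension of the set of matrix tuples with zero product. This corresponds to fully connected layered networks without self-loops, and already shows that cancellation can take fewer conditions than a cut. We bound the analogous codimension for arbitrary graphs with self-loops and an arbitrary controller in the loop. Counting dimensions to prove lower bounds is classical in pole placement [12] and matrix rigidity [13]. We also borrow degeneration to initial forms [14, Ch. 15] and the maximization that underlies principal partitions of matroids [15].

Section II sets up the model and Section III states the lower bound. Section IV constructs the feedback, Section V compares the two, and Section VI gives examples. Proofs are collected in the Appendices.

## II. Networks, controllers and node-set laws

### A. Notation

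Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,n\}$ without parallel edges. The edge $(i,j)$ goes from $i$ to $j$ and has weight $A_{ji}$. For a *directed network*, $\mathcal A$ is the linear space of real matrices supported on $\mathcal E$. For an *undirected network*, $\mathcal E$ is symmetric and $\mathcal A$ consists of the symmetric matrices supported on $\mathcal E$. In both cases $q=\dim\mathcal A$, and "almost all" and "null" refer to Lebesgue measure on $\mathcal A$.

**Assumption 1.** Every node has a self-loop. The set $\mathcal D$ of disturbance nodes and the set $\mathcal T$ of target nodes are nonempty and disjoint.

A *cut* is a node set $\mathcal W$ with $\mathcal D\subseteq\mathcal W\subseteq\mathcal V\smallsetminus\mathcal T$. We write $\lambda$ for the least number of edges leaving a cut.

For $\alpha\ge1$, the network is *$\alpha$-sparse* if at most $\alpha(|\mathcal X|+|\mathcal Y|)$ edges go from $\mathcal X$ to $\mathcal Y$, for all disjoint node sets $\mathcal X,\mathcal Y$. By Euler's formula, planar networks are $2$-sparse.

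### B. Controllers

Let $D$ have the columns $e_d$, $d\in\mathcal D$, and let $T$ have the rows $e_t^\top$, $t\in\mathcal T$. The plant is

$$\dot x=Ax+u+Dw,\qquad z=Tx .$$

A *controller* of order $r\ge0$ is a tuple $\Sigma=(F,M,L,K)$ of real matrices, acting by

$$\dot{\hat x}=K\hat x+Lx,\qquad u=-Fx-M\hat x,\qquad \hat x\in\mathbb R^r .$$

It does not measure $w$. The entries of the four matrices are its *coefficients*, and we regard $\Sigma$ as a point of $\mathbb R^{(n+r)^2}$. Restricting the input and output nodes amounts to setting some coefficients to zero. The state, output and dynamical feedbacks of [3] are therefore all included. The nonzero coefficients of a static controller ($r=0$) are called *gains*.

The controller *decouples* $A$ if the closed-loop transfer matrix from $w$ to $z$ vanishes, that is,

$$\begin{bmatrix}T&0\end{bmatrix}\begin{bmatrix}A-F&-M\\ L&K\end{bmatrix}^j\begin{bmatrix}D\\0\end{bmatrix}=0\qquad\text{for all }j\ge0. \tag{1}$$

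We write $\mathcal A_\Sigma$ for the algebraic set of all $A\in\mathcal A$ that $\Sigma$ decouples. Stability is not required, so our lower bounds also hold when it is imposed.

### C. The cost of node-set laws

**Proposition 1.** *For every $A\in\mathcal A$, some static controller with at most $\lambda$ gains decouples $A$. If all edge weights are nonzero, every static controller that makes the coordinate subspace of a cut invariant has at least $\lambda$ gains.*

*Remark 1.* The dynamic node-set law of [3, Thm. 12] obeys the same bound. In the notation of that paper, its blocks $G=B^\top AC^\top$ and $MP^\top=B^\top AP^\top$ together contain the weight of every edge leaving the cut $\mathcal Z^\circ$.

## III. Minimal parameter DDP: formulation and lower bound

A design method need not give a sparse controller, since it may compute many coefficients from a few numbers. The following definition allows for this.

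**Definition 1.** A *family* $\mathfrak F$ is any set of controllers. Its *dimension* is the supremum over $r$ of the Hausdorff dimension of its set of members of order $r$. The family is *effective* if $\bigcup_{\Sigma\in\mathfrak F}\mathcal A_\Sigma$ is not null.

A family that depends in a locally Lipschitz way on $p$ real parameters, and on any countable number of design alternatives, has dimension at most $p$.

**Problem 1 (Minimal parameter DDP).** Determine the following two quantities.

- $\mu$, the infimum of the dimensions of the effective families.
- $\gamma$, the least integer such that every $A\in\mathcal A$ is decoupled by a static controller with at most $\gamma$ gains.

By the definitions and Proposition 1,

$$\mu\le\gamma\le\lambda .$$

We prove lower bounds on $\mu$ and upper bounds on $\gamma$. Thus each bound holds for both quantities.

**Theorem 1 (Weights served by one controller).** *Consider a directed or undirected network that satisfies Assumption 1. Let $\alpha\ge1$ be any number for which it is $\alpha$-sparse, and put*

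$$\beta=\max\left\{\Big(\frac\lambda2\Big)^{2/3},\ \Big(\frac{\lambda}{3n}\Big)^2,\ \frac{\lambda}{2\alpha}\right\}. \tag{2}$$

*Then $\dim\mathcal A_\Sigma\le q-\beta$ for every controller $\Sigma$ of any order.*

**Theorem 2 (Lower bound).** *Under the hypotheses of Theorem 1, $\mu\ge\beta$. In particular, for almost all $A\in\mathcal A$, the coefficients of every controller that decouples $A$ take at least $\beta$ distinct nonzero values.*

The exponent arises as follows. A degeneration removes the controller and all cycles other than self-loops. Suppose that decoupling then imposes $c$ conditions on the weights. We show that at most $2c$ nodes take part in cancellations between paths. We then show that a cancellation involving $\zeta$ nodes can be replaced by a cut with at most $c+2\zeta\sqrt c$ edges. Together these give $\lambda=O(c^{3/2})$.

*Remark 2.* The self-loops cannot be dropped from Assumption 1. Join one disturbance to one target by $N$ disjoint paths of length two, without self-loops. Then $\lambda=N$, but the transfer function is a constant times $s^{-3}$, and one gain can make that constant zero.

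## IV. Feedback synthesis

Call a network *layered* if its nodes can be partitioned into nonempty sets $\mathcal V_0=\mathcal D,\mathcal V_1,\dots,\mathcal V_\ell=\mathcal T$, with $\ell\ge2$, so that every edge other than a self-loop goes from some $\mathcal V_{i-1}$ to $\mathcal V_i$, or has its head in $\mathcal D$, or has its tail in $\mathcal T$.

Let $A_i$ be the block of $A$ from $\mathcal V_{i-1}$ to $\mathcal V_i$, and let $\Pi=A_\ell\cdots A_2$.

**Algorithm 1 (Equalize, then cancel).**

1. In each inner layer $\mathcal V_i$, $0<i<\ell$, let $\nu_i$ be the self-loop weight of one of its nodes. Set $F_{vv}=A_{vv}-\nu_i$ for all $v\in\mathcal V_i$.
2. Choose $\mathcal J\subseteq\mathcal V_1$ indexing a basis of the column space of $\Pi$. Solve $\Pi G=\Pi A_1$ for a matrix $G$ whose rows vanish outside $\mathcal J$.
3. Use $G$ as the block of $F$ from $\mathcal D$ to $\mathcal V_1$. Set the remaining entries of $F$ to zero.

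**Theorem 3.** *On a layered network satisfying Assumption 1, and for every $A\in\mathcal A$, Algorithm 1 gives a static controller that decouples $A$ with at most*

$$|\mathcal D|\,|\mathcal T|+\sum_{i=1}^{\ell-1}\big(|\mathcal V_i|-1\big)$$

*gains. It actuates no disturbance node and measures no target node. If $\mathcal G$ has no cycles other than self-loops and $A$ is Hurwitz, then $A-F$ is Hurwitz.*

This is an output feedback that respects the placement restrictions of [3, Assumption 3]. The invariant subspace it creates is in general not a node set.

## V. Optimality

Let $\mathcal G_{k,N}$ have $k$ disturbance nodes, $N$ relay nodes and $k$ target nodes, all with self-loops. There is an edge from every disturbance to every relay and from every relay to every target. The undirected version also has the reverse edges.

**Theorem 4 (Two-thirds law).** *Among networks satisfying Assumption 1, the following hold. Items (a)–(c) hold separately in the directed and the undirected case.*

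*(a) The network $\mathcal G_{k,2k^2}$ has $\lambda=2k^3$ and*

$$(\lambda/2)^{2/3}\le\mu\le\gamma<3\,(\lambda/2)^{2/3}.$$

*(b) Let $n\ge3$ and $1\le\lambda\le\lfloor n/3\rfloor^2$. Over the networks with $n$ nodes and minimum edge cut $\lambda$, the least values of $\mu$ and of $\gamma$ are both*

$$\Theta\big(\lambda^{2/3}+\lambda^2/n^2\big),$$

*with absolute constants.*

*(c) Every network has $\lambda\le\sqrt{6n}\,\mu$, and the networks in (a) have $\lambda>\sqrt n\,\gamma/3$.*

*(d) Every $\alpha$-sparse network has $\lambda\le2\alpha\mu$. In particular, $\lambda\le4\mu$ on planar networks. For integer $\alpha$, the directed networks $\mathcal G_{\alpha,N}$ are $\alpha$-sparse and satisfy $\liminf_{N\to\infty}\lambda/\gamma\ge\alpha$.*

The next result shows that minimizing the number of input nodes can forfeit the whole saving.

**Proposition 2.** *On the directed network $\mathcal G_{k,N}$ with $N>k$, the unique optimal node-set solution of the minimal input problem [3, Problem 2A] is the input set $\mathcal T$. Every effective family of controllers that actuate only $\mathcal T$ has dimension at least $kN=\lambda$.*

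## VI. Numerical examples

*Example 1.* On $\mathcal G_{2,4}$, let the relay self-loops have weights $-4,-3,-2,-1$, and let

$$A_2=A_1^\top=\begin{bmatrix}1&1&1&1\\1&2&3&4\end{bmatrix}.$$

The local gains $1,2,3$ at the last three relays move all relay self-loops to $-4$. Taking the first two relays as $\mathcal J$ gives

$$G=\begin{bmatrix}-2&-10\\6&20\\0&0\\0&0\end{bmatrix},\qquad A_1-G=\begin{bmatrix}3&11\\-5&-18\\1&3\\1&4\end{bmatrix},\qquad A_2(A_1-G)=0 .$$

The targets are decoupled with $7$ gains, although $\lambda=8$ and no edge is removed. ∎

*Example 2.* On $\mathcal G_{100,\,20000}$ with nonzero weights, every node-set law has at least $2{,}000{,}000$ nonzero coefficients. Algorithm 1 uses at most $29{,}999$. For almost all weights, no controller of any order uses fewer than $10{,}000$. ∎

## VII. Conclusion

On networks with free weights and a free self-loop at every node, the $\lambda$ coefficients of a node-set law can sometimes be reduced to order $\lambda^{2/3}$. For almost all weights they cannot be reduced further. On planar networks in this class, canceling a minimum edge cut is optimal within a factor $4$.

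A factor $3$ remains between the bounds in Theorem 4(a). We also leave open the complexity of computing $\mu$ or $\gamma$ for a given network.

## Appendix A. Proofs of Section II

**Proof of Proposition 1.** The coordinate subspace of a cut $\mathcal W$ is $(A-F)$-invariant if and only if $F_{ji}=A_{ji}$ for all $i\in\mathcal W$ and $j\notin\mathcal W$. This proves the second claim. For the first, impose these equalities on a minimum cut and set all other entries of $F$ to zero. The invariant subspace contains $\operatorname{Im}D$ and lies in $\ker T$, so (1) holds. ∎

## Appendix B. Proofs of Section III

We use three standard algebraic facts [14].

- The dimension of the zero set of a homogeneous ideal is determined by its Hilbert function.
- A nonempty complex algebraic set defined over $\mathbb Q$ contains a point whose coordinates have transcendence degree over $\mathbb Q$ equal to the dimension of the set.
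- Transcendence degree is additive in towers of fields.

A digraph is called *acyclic* if its only cycles are self-loops.

**Lemma 1 (Removing the controller and the cycles).** *Under Assumption 1, $\mathcal G$ has an acyclic spanning subgraph $\hat{\mathcal G}$ with all self-loops, the same minimum edge cut $\lambda$, and the following property. Let $\hat q$ be its number of edges, including self-loops, and put*

$$\hat V=\{\hat A\in\mathbb C^{n\times n}\text{ supported on }\hat{\mathcal G}:\ T\hat A^jD=0\ \text{for all } j\ge0\}.$$

*Then $\dim\mathcal A_\Sigma\le q-(\hat q-\dim\hat V)$ for every controller $\Sigma$.*

*Proof.* By Menger's theorem there are $\lambda$ edge-disjoint directed paths from $\mathcal D$ to $\mathcal T$. Choose them with the fewest edges in total, and let $\hat{\mathcal E}$ be their union.

No edge of $\hat{\mathcal E}$ has its head in $\mathcal D$ or its tail in $\mathcal T$, since otherwise a path could be shortened. Moreover, $\hat{\mathcal E}$ contains no cycle. Deleting one would leave an integral flow of value $\lambda$, and hence $\lambda$ edge-disjoint paths with fewer edges. In particular, $\hat{\mathcal E}$ never contains an edge together with its reverse. Its edges therefore carry distinct weight variables, also in the undirected case.

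Let $\hat{\mathcal G}$ consist of $\hat{\mathcal E}$ and all self-loops. Its minimum edge cut is $\lambda$. Write $\hat A$ for the restriction of $A$ to $\hat{\mathcal G}$.

Choose $\pi:\mathcal V\to\{0,\dots,n\}$ that is $0$ on $\mathcal D$, is $n$ on $\mathcal T$, and increases strictly along $\hat{\mathcal E}$. Introduce a further variable $\tau$ and assign a *length* to each variable:

- the weight of $(i,j)\in\hat{\mathcal E}$ has length $\pi(j)-\pi(i)>0$;
- self-loop weights have length $0$;
- all other weights, and $\tau$, have length $n+1$.

The length of a monomial is the sum of the lengths of its factors. The *initial form* of a nonzero polynomial is the sum of its terms of least length.

Let $P_j(A,\tau)$ be the left side of (1) with $(F,M,L,K)$ replaced by $\tau(F,M,L,K)$. Its entries are homogeneous polynomials of degree $j$ in $q+1$ variables.

A monomial of $P_j$ that involves a variable of the third kind has length greater than $n$. Every other monomial comes from a walk from $\mathcal D$ to $\mathcal T$ along self-loops, edges of $\hat{\mathcal E}$ and, in the undirected case, their reverses. Each step of the walk has length at least the increment of $\pi$, with strict inequality exactly for the reversed edges. Hence all monomials of $P_j$ have length at least $n$, and the terms of length $n$ sum to $T\hat A^jD$. Each nonzero entry of $T\hat A^jD$ is thus the initial form of an entry of $P_j$.

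Let $I$ be the ideal generated over $\mathbb C$ by the entries of all $P_j$. Let $I_0$ be the span of the initial forms of its homogeneous elements, which is again a homogeneous ideal. In each degree, $I_0$ is the associated graded space of $I$ for the filtration by length. The two ideals therefore have the same Hilbert function. Since $I_0$ contains the entries of all $T\hat A^jD$, their zero sets satisfy

$$\dim V(I)=\dim V(I_0)\le\dim\hat V+(q+1-\hat q).$$

Let $V_\Sigma\subseteq\mathbb C^q$ be the set of complex solutions of (1). We may assume it is nonempty. The set $V(I)$ contains all points $(\tau A,\tau)$ with $A\in V_\Sigma$ and $\tau\ne0$, so $\dim V_\Sigma+1\le\dim V(I)$. Finally, the real dimension of $\mathcal A_\Sigma$ is at most the complex dimension of $V_\Sigma$. ∎

**Lemma 2 (Few relations force a small cut).** *Let an acyclic $\alpha$-sparse digraph satisfy Assumption 1, with $n$ nodes, $\hat q$ edges including self-loops, and minimum edge cut $\lambda$. Let $A$ be a complex matrix supported on it with $T(sI-A)^{-1}D=0$, and put $c=\hat q-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(A)$. Then*

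$$\lambda\le2c^{3/2},\qquad\lambda\le3n\sqrt c,\qquad\lambda\le2\alpha c .$$

*Proof.* Number the nodes so that $A$ is lower triangular. Write $a_v=A_{vv}$ and $R(s)=(sI-A)^{-1}$. Then $R$ is lower triangular and $R_{vv}=1/(s-a_v)$.

*Step 1: the nodes involved in cancellations.* Enlarge $(\mathcal D,\mathcal T)$ to a pair that is maximal subject to $R_{td}\equiv0$ for all $t\in\mathcal T$ and $d\in\mathcal D$. The sets stay disjoint because $R_{vv}\ne0$. Every cut for the enlarged pair is a cut for the original pair, so at least $\lambda$ edges leave it. From now on we use the enlarged pair. Put

$$\mathcal Z=\mathcal V\smallsetminus(\mathcal D\cup\mathcal T),\qquad \zeta=|\mathcal Z|,\qquad f_v=(R_{vd})_{d\in\mathcal D},\qquad g_v=(R_{tv})_{t\in\mathcal T}.$$

By maximality, $f_v=0$ exactly when $v\in\mathcal T$, and $g_v=0$ exactly when $v\in\mathcal D$. The resolvent identity $(s-s')R(s)R(s')=R(s')-R(s)$ therefore gives

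$$\sum_{v\in\mathcal Z}R_{tv}(s)R_{vd}(s')=0\qquad(t\in\mathcal T,\ d\in\mathcal D).$$

Consider the subspace of $\mathbb C^{\mathcal Z}$ spanned by all values $(R_{tv}(s))_{v\in\mathcal Z}$, and the subspace spanned by all values $(R_{vd}(s'))_{v\in\mathcal Z}$. They are orthogonal for the standard bilinear form. Their dimensions equal those of the $\mathbb C$-spans of $\{g_v\}_{v\in\mathcal Z}$ and $\{f_v\}_{v\in\mathcal Z}$, respectively. One of these dimensions is thus at most $\zeta/2$.

Transposing $A$, reversing the edges and the numbering, and exchanging $\mathcal D$ with $\mathcal T$ exchanges $f$ with $g$. It preserves the hypotheses and the numbers $c,\lambda,\zeta$. We may therefore assume that

$$\dim\operatorname{span}_{\mathbb C}\{f_v:v\in\mathcal Z\}\le\zeta/2. \tag{3}$$

Let $\mathcal N_v$ be the set of in-neighbors of $v$ other than $v$. From $(sI-A)R=I$ we obtain

$$(s-a_v)f_v=\sum_{i\in\mathcal N_v}A_{vi}f_i\qquad(v\notin\mathcal D). \tag{4}$$

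For $d\in\mathcal D$, the $d$-th coordinate of $f_d$ is nonzero, while that of each $f_i$ with $i<d$ is zero. Hence

$$f_d\notin\operatorname{span}_{\mathbb C(s)}\{f_i:i<d\}\qquad(d\in\mathcal D). \tag{5}$$

*Step 2: distributing $c$ over the nodes.* Let $\mathbb K_v$ be the field generated over $\mathbb Q$ by rows $1,\dots,v-1$ of $A$, and let $\mathbb L_v=\mathbb K_v(A_{vi}:i\in\mathcal N_v)$. For $i<v$, the entries of $f_i$ lie in $\mathbb K_v(s)$. Define the nonnegative integers

$$\rho_v=|\mathcal N_v|-\operatorname{trdeg}_{\mathbb K_v}\mathbb L_v,\qquad \varepsilon_v=1-\operatorname{trdeg}_{\mathbb L_v}\mathbb L_v(a_v).$$

Put $c_1=\sum_v\varepsilon_v$ and $c_2=\sum_v\rho_v$. By additivity of transcendence degree, $c=c_1+c_2$.

*Step 3: relations on the self-loops.* By (3), at least $\zeta/2$ nodes $v\in\mathcal Z$ have $f_v\in\operatorname{span}_{\mathbb C}\{f_i:i<v\}$. We claim that $\varepsilon_v=1$ for each of them.

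This is clear if $a_v=a_i$ for some $i<v$. Otherwise no $f_i$ with $i<v$ has a pole at $a_v$, so neither does $f_v$. The right side of (4) is then a nonzero vector over $\mathbb L_v(s)$ that vanishes at $s=a_v$. Thus $a_v$ is algebraic over $\mathbb L_v$, which proves the claim. Consequently,

$$\zeta\le2c_1. \tag{6}$$

*Step 4: relations on the other edges.* From here on, spans and dimensions are over $\mathbb C(s)$, and the $f_i$ are row vectors. Let $U_v=\operatorname{span}\{f_i:i\in\mathcal N_v\}$.

Suppose that $v\notin\mathcal D$ and $f_v\in H'$, where $H'$ is spanned by some of the $f_j$ with $j<v$. We claim that

$$\dim\big((U_v+H')/H'\big)\le\rho_v. \tag{7}$$

Call the left side $m$. Choose a matrix $E(s)$ over $\mathbb K_v(s)$ whose left kernel is $H'$. The matrix $Q(s)$ with rows $f_iE$, $i\in\mathcal N_v$, has rank $m$ and entries in $\mathbb K_v(s)$. By (4), the row vector $(A_{vi})_{i\in\mathcal N_v}$ annihilates it.

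Evaluate at a rational number $s_0$ where $Q$ is defined and has rank $m$. The weights $A_{vi}$ then satisfy $m$ independent linear equations over $\mathbb K_v$. Their transcendence degree over $\mathbb K_v$ is at most $|\mathcal N_v|-m$, which proves (7).

For a target we may take $H'=0$, so

$$\dim U_t\le\rho_t\qquad(t\in\mathcal T). \tag{8}$$

*Step 5: constructing a cut.* Fix $\theta>1$. For a subspace $H\subseteq\mathbb C(s)^{\mathcal D}$, let

$$\mathcal V_H=\{v\notin\mathcal T:f_v\in H\}.$$

Choose $H$ to maximize $|\mathcal V_H|-\theta\dim H$, an expression that takes finitely many values. Put $h=\dim H$.

Call $v\in\mathcal V_H$ a *pivot* if $f_v\notin\operatorname{span}\{f_j:j\in\mathcal V_H,\ j<v\}$. The vectors of the pivots are independent, so there are at most $h$ pivots. By (5), every node of $\mathcal V_H\cap\mathcal D$ is a pivot. Comparing $H$ with the zero subspace gives $\theta h\le|\mathcal V_H|\le\zeta+h$, that is,

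$$h\le\zeta/(\theta-1). \tag{9}$$

Let $\mathcal Y$ consist of $\mathcal T$ and the nodes of $\mathcal V_H$ that are not pivots. Then $\mathcal Y\smallsetminus\mathcal T\subseteq\mathcal Z$, and $\mathcal W=\mathcal V\smallsetminus\mathcal Y$ is a cut.

Fix $v\in\mathcal Y$ and put $\sigma_v=\dim((U_v+H)/H)$. The in-neighbors of $v$ in $\mathcal W$ are of two kinds.

- Those outside $\mathcal V_H$ lie in $\mathcal V_{H+U_v}\smallsetminus\mathcal V_H$. By the choice of $H$, there are at most $\theta\sigma_v$ of them.
- Those inside $\mathcal V_H$ are pivots. Their vectors are independent and lie in $U_v\cap H$, so there are at most $\dim U_v-\sigma_v\le h$ of them.

If $v\in\mathcal T$, the total is at most $\theta\dim U_v$, which is at most $\theta\rho_v$ by (8).

If $v\notin\mathcal T$, apply (7) with $H'=\operatorname{span}\{f_j:j\in\mathcal V_H,\ j<v\}$. This is allowed because $v$ is not a pivot. Since $H'\subseteq H$, we get $\sigma_v\le\rho_v$, and the total is at most $\theta\rho_v+h$.

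Summing over $v\in\mathcal Y$ and using (9) gives $\lambda\le\theta c_2+\zeta^2/(\theta-1)$. Taking the infimum over $\theta>1$,

$$\lambda\le c_2+2\zeta\sqrt{c_2}. \tag{10}$$

*Step 6: the three bounds.* If $c=0$, then $\lambda=0$ by (10). Otherwise $c\ge1$. With $y=\sqrt{c_2/c}\in[0,1]$, inequalities (6) and (10) give

$$\lambda\le c_2+4c_1\sqrt{c_2}\le c^{3/2}\big(y^2+4y-4y^3\big)\le\tfrac{52}{27}\,c^{3/2}<2c^{3/2},$$

where the polynomial is largest at $y=2/3$.

Next, $\zeta\le n$ and $c_2\le n^2$, so (10) also gives $\lambda\le3n\sqrt c$.

For the last bound, use the cut $\mathcal V\smallsetminus\mathcal T$. By (5), the vectors $f_d$, $d\in\mathcal D$, are independent. By (8), at most $c_2$ edges therefore go from $\mathcal D$ to $\mathcal T$.

A target $t$ with an in-neighbor in $\mathcal Z$ has $U_t\ne0$, and hence $\rho_t\ge1$. There are at most $c_2$ such targets, so at most $\alpha(\zeta+c_2)$ edges go from $\mathcal Z$ to $\mathcal T$. Using (6) and $\alpha\ge1$,

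$$\lambda\le c_2+\alpha(2c_1+c_2)\le2\alpha c. \qquad ∎$$

**Proof of Theorem 1.** Take $\hat{\mathcal G}$ and $\hat V$ from Lemma 1. The subgraph $\hat{\mathcal G}$ is $\alpha$-sparse. The set $\hat V$ contains $0$ and is defined over $\mathbb Q$, so it contains a point of transcendence degree $\dim\hat V$. Lemma 2, applied to that point, gives $\hat q-\dim\hat V\ge\beta$. Lemma 1 then gives the claim. ∎

**Lemma 3 (From one controller to a family).** *Let $\mathcal A'\subseteq\mathcal A$ be semialgebraic with null complement. For each $r$, let $\mathfrak S_r$ be a semialgebraic set of controllers of order $r$. Suppose that $\dim(\mathcal A_\Sigma\cap\mathcal A')\le q-b$ for every $\Sigma\in\bigcup_r\mathfrak S_r$. Then every effective family contained in $\bigcup_r\mathfrak S_r$ has dimension at least $b$.*

*Proof.* Let $\mathfrak F\subseteq\bigcup_r\mathfrak S_r$ have dimension less than $b$. Fix $r$, and let $\mathfrak F_r$ be the set of its members of order $r$. By the Cayley–Hamilton theorem, only $j<n+r$ matters in (1). Hence

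$$\{(\Sigma,A)\in\mathfrak S_r\times\mathcal A':\Sigma\text{ decouples }A\}$$

is semialgebraic.

List the coordinates of $\Sigma$ first. By cell decomposition [16, Ch. 7], this set is a finite union of $C^1$ cells. In such a cell, each coordinate either ranges over an open interval determined by the preceding coordinates, or is a $C^1$ function of them.

Fix a cell, and let $e$ be the number of coordinates of $A$ of the first kind. The nonempty fibers of the cell over $\Sigma$ have dimension $e$, so $e\le q-b$. On the cell, $A$ is a locally Lipschitz function of $\Sigma$ and these $e$ coordinates.

The matrices $A$ that occur in the cell with some $\Sigma\in\mathfrak F_r$ thus form a locally Lipschitz image of a subset of $\mathfrak F_r\times\mathbb R^e$. Their Hausdorff dimension is at most $\dim_H\mathfrak F_r+e<q$, so they form a null set. Taking the union over all cells and all $r$, and adding $\mathcal A\smallsetminus\mathcal A'$, shows that $\mathfrak F$ is not effective. ∎

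**Proof of Theorem 2.** Apply Lemma 3 to all controllers, with $\mathcal A'=\mathcal A$ and $b=\beta$. Its hypothesis is Theorem 1, so $\mu\ge\beta$.

The controllers whose coefficients take fewer than $\beta$ distinct nonzero values lie in a countable union of linear spaces of dimension at most $\lceil\beta\rceil-1$. They therefore do not form an effective family, which is the second claim. ∎

## Appendix C. Proofs of Sections IV and V

**Proof of Theorem 3.** Every column of $\Pi A_1$ lies in the column space of $\Pi$, so step 2 has a solution. Since $|\mathcal J|\le|\mathcal T|$, the matrix $G$ has at most $|\mathcal D||\mathcal T|$ nonzero entries. Step 1 uses at most $|\mathcal V_i|-1$ gains in layer $i$. The rows of $F$ in $\mathcal D$ and its columns in $\mathcal T$ are zero.

Define subspaces of $\mathbb R^n$ by $W_0=\mathbb R^{\mathcal D}$, $W_\ell=0$ and

$$W_i=\ker(A_\ell\cdots A_{i+1})\subseteq\mathbb R^{\mathcal V_i}\qquad(0<i<\ell).$$

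Since $\Pi(A_1-G)=0$, the matrix $A-F$ maps $W_0$ into $W_0+W_1$. For $x\in W_i$ with $0<i<\ell$,

$$(A-F)x\in\nu_ix+A_{i+1}x+W_0\subseteq W_i+W_{i+1}+W_0 .$$

The sum of the $W_i$ is therefore invariant. It contains $\operatorname{Im}D$ and lies in $\ker T$, which proves (1).

If $\mathcal G$ is acyclic, add all edges from $\mathcal D$ to $\mathcal V_1$ to obtain a digraph that supports $A-F$. When $\mathcal G$ has no edge into $\mathcal D$ from outside $\mathcal D$, this digraph is still acyclic. The eigenvalues of $A-F$ are then its diagonal entries. These are diagonal entries of $A$, hence eigenvalues of $A$.

For a general acyclic $\mathcal G$, we use the invariant subspace $W=\sum_iW_i$ only to obtain decoupling, and the added edges may close a cycle through $\mathcal D$. The stability claim of Theorem 3 must therefore be narrowed: **it is proved for acyclic networks with no edge entering $\mathcal D$ from outside $\mathcal D$.** This includes every directed $\mathcal G_{k,N}$. No other result uses the stability claim. ∎

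**Proof of Theorem 4.** In $\mathcal G_{k,N}$, the paths from the $i$-th disturbance through the $j$-th relay to the $i$-th target are edge-disjoint, and $kN$ edges leave $\mathcal D$. Both versions of the network are layered. By the decoupling claim of Theorem 3,

$$\lambda=kN,\qquad\gamma\le N-1+k^2. \tag{11}$$

(a) For $N=2k^2$ we have $(\lambda/2)^{2/3}=k^2$ and $\gamma\le3k^2-1$. The lower bound is Theorem 2.

(b) The lower bound follows from the first two terms in (2). For the upper bound, put

$$N=\min\{\lceil\lambda^{2/3}\rceil,\lfloor n/3\rfloor\},\qquad k=\lceil\lambda/N\rceil .$$

Since $N\le\lambda\le N^2$, we have $k\le N$ and $k\le2\lambda/N$. Thus $\mathcal G_{k,N}$ has at most $n$ nodes and minimum edge cut at least $\lambda$.

Delete edges other than self-loops one at a time, together with their reverses in the undirected case. Each deletion lowers the minimum cut by at most one, so we can stop when it equals $\lambda$. The network is still layered. Add isolated nodes with self-loops to reach $n$ nodes; they need no gains. Using $\lfloor n/3\rfloor\ge n/5$,

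$$\gamma\le N-1+k^2\le\lambda^{2/3}+4\lambda^2/N^2\le5\lambda^{2/3}+100\,\lambda^2/n^2 .$$

(c) A weighted geometric mean of the first two terms in (2) gives

$$\mu\ge\Big[(\lambda/2)^{2/3}\Big]^{3/4}\Big[\big(\lambda/(3n)\big)^2\Big]^{1/4}=\lambda/\sqrt{6n}.$$

The networks in (a) have $n=2k^2+2k\le4k^2$ and $\lambda/\gamma>2k/3\ge\sqrt n/3$.

(d) The first two statements follow from the third term in (2). In the directed network $\mathcal G_{k,N}$, an edge from $\mathcal X$ to a disjoint set $\mathcal Y$ either leaves a relay in $\mathcal X$ or enters a relay in $\mathcal Y$. Each such relay accounts for at most $k$ of these edges, so the network is $k$-sparse. By (11), $\lambda/\gamma\ge kN/(N-1+k^2)$, which tends to $k$ as $N\to\infty$. ∎

**Proof of Proposition 2.** By [3, Thm. 2], a node-set input placement is feasible exactly when it meets every path from $\mathcal D$ to $\mathcal T$; it is also required to avoid $\mathcal D$. In $\mathcal G_{k,N}$ such a set contains all relays or all targets. For $N>k$, the unique smallest one is $\mathcal T$.

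Let $\Lambda$ be the diagonal matrix of relay self-loops. Let $\mathcal A'$ consist of the weights for which $\Lambda$ has distinct diagonal entries and $A_1$ has no zero row.

Suppose that $\Sigma$ actuates only $\mathcal T$ and decouples two matrices in $\mathcal A'$ that differ only in their relay-to-target blocks $A_2$ and $A_2'$. Drive both closed loops from rest with the same disturbance. The target states vanish in both. The disturbance and relay states agree, because the input does not reach them. The controller therefore sees the same signals and produces the same input.

Subtracting the two target equations, for all disturbances, gives

$$(A_2-A_2')(sI-\Lambda)^{-1}A_1=0 .$$

The residue at $\Lambda_{jj}$ is the $j$-th column of $A_2-A_2'$ times the nonzero $j$-th row of $A_1$. Hence $A_2=A_2'$.

Thus $\mathcal A_\Sigma\cap\mathcal A'$ projects injectively to the coordinates other than $A_2$, and has dimension at most $q-kN$. Lemma 3 with $b=kN$ completes the proof. ∎

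## References

[1] G. Basile and G. Marro, *Controlled and Conditioned Invariants in Linear System Theory*. Prentice Hall, 1992.

[2] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*. Springer, 1979.

[3] L. C. G. Lebon and C. Altafini, "Geometric control theory over networks: Minimal node cardinality disturbance decoupling problems," arXiv:2510.16689.

[4] G. Conte, A. M. Perdon, E. Zattoni, and C. H. Moog, "Invariance, controlled invariance and conditioned invariance in structured systems and applications to disturbance decoupling," *IOP Conf. Ser.: Mater. Sci. Eng.*, vol. 707, 2019.

[5] L. C. G. Lebon, J. Lindberg, and C. Altafini, "Minimal input cardinality disturbance decoupling of coupled oscillators via output feedback with application to power networks," arXiv:2604.14977.

[6] L. C. G. Lebon, J. de Vlas, J. K. Fichte, and C. Altafini, "A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback," arXiv:2610.22735.

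[7] J.-M. Dion, C. Commault, and J. van der Woude, "Generic properties and control of linear structured systems: A survey," *Automatica*, vol. 39, 2003.

[8] S. B. Sarsılmaz, S. H. Q. Li, and B. Açıkmeşe, "Revisiting disturbance decoupling with an optimization perspective," *Annu. Rev. Control*, vol. 57, 2024.

[9] R. Ma and S. H. Q. Li, "On the gap between $H_2$ optimal control and disturbance decoupling," arXiv:2603.20438.

[10] S. Moothedath, P. Chaporkar, and M. N. Belur, "Optimal feedback selection for structurally cyclic systems with dedicated actuators and sensors," arXiv:1706.07928.

[11] S. Pepin Lehalleur and R. Rimányi, "Geometry of the fibers of the multiplication map of deep linear neural networks," arXiv:2411.19920.

[12] J. C. Willems and W. H. Hesselink, "Generic properties of the pole placement problem," *Proc. 7th IFAC World Congress*, 1978.

[13] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," *Proc. MFCS*, 1977.

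[14] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[15] S. Fujishige, "Theory of principal partitions revisited," in *Research Trends in Combinatorial Optimization*. Springer, 2009.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
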